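# Content Staleness in Dynamo-Style Storage with Random Read Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a replicated storage system, content keeps aging while it is being read. Zhong, Yates and Soljanin found the average age of information in a Dynamo-style quorum system whose reads and acknowledgements take no time. We remove both assumptions. For delays that are i.i.d. across nodes and have finite variance, with a continuous write delay, we obtain the exact age distribution, whether or not unfinished writes are canceled. We then minimize the average age as the number $n$ of nodes grows. This second result concerns random write and response delays, instantaneous requests and acknowledgements, and one write in progress at a time. For shifted exponential delays with rates $\lambda,\mu$ and shifts $c>0$, $d\ge0$, the minimum age exceeds $3c/2+d$ asymptotically by a positive constant for strict quorums, by $\sqrt{\ln n/(\lambda\mu n)}$ for partial quorums, and by $\sqrt{2/(\lambda\mu n)}$ for adaptive protocols. Given synchronized clocks, the last value is attained by a protocol whose reads never miss a committed write.

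## I. Introduction

Storage systems such as Dynamo [1] keep copies of an item on $n$ nodes. A write is committed after $w$ nodes acknowledge it, and a read returns the freshest of the first $r$ responses. A *strict quorum*, $w+r>n$, makes the system *consistent*: each read returns a version at least as recent as the last write committed before the read was issued. A *partial quorum*, $w+r\le n$, gives up this guarantee in exchange for shorter operations [2], [3].

When the item is a real-time status update, staleness can be measured by the *age* of the returned version, that is, the time since it was generated. Zhong, Yates and Soljanin [4, Theorem 1] expressed the average age through order statistics of the write delay. Their theorem assumes instantaneous reads, instantaneous acknowledgements, and cancellation of unfinished writes. They left the case of random read delays open and expected it to call for a different write quorum.

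Read delays change the problem in two ways. The nodes are sampled at different times, so one read may overlap several writes. Also, a large read quorum is no longer free, so $w$ and $r$ must be chosen together. We therefore ask: what is the age when every message is delayed, and how small can it be made?

Theorem 1 answers the first question for i.i.d. nodes and contains [4, Theorem 1] as a special case. Theorem 2 answers the second for large $n$, when requests and acknowledgements are instantaneous and each write cancels its predecessor. It covers write and response delays with finite fourth moments and power-law behavior near their minimum values.

## II. System Model and Metric

### A. Staleness with Delayed Reads

A write is time-stamped when it starts and is sent to all nodes. It needs time $X_i$ to reach node $i$, and the acknowledgement needs a further time $A_i$. The write commits after time $Y$, the $w$-th smallest of the $X_i+A_i$, and the next write starts immediately. *With cancellation*, node $i$ receives the update if and only if $X_i\le Y$. *Without cancellation*, every node receives it. Nodes keep the freshest version they have received and do not fail.

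A read request needs time $Q_i$ to reach node $i$. The node then sends its current version, which arrives after a further time $S_i$. The read quorum $\mathcal R$ consists of the first $r$ responders, with ties broken at random. The read lasts for time $D$, the $r$-th smallest of the $Q_i+S_i$. Thus node $i\in\mathcal R$ is sampled $L_i=D-Q_i$ time units before the read completes. We call $L_i$ its *lag*.

The pairs $(X_i,A_i)$ are i.i.d. over nodes and writes, and $X_i$ is continuous. The pairs $(Q_i,S_i)$ are i.i.d. and independent of the writes. All delays have finite second moments. The age $\Delta$ is the completion time of a read minus the timestamp it returns. We take the writes to be in steady state, so that $\bar\Delta_{(w,r)}=\mathrm E[\Delta]$ is the time-average age. The model of [4] is the case $A=Q=S=0$ with cancellation.

These four delays form the WARS model of Bailis et al. [3], who studied the probability of a stale read by simulation. Ali [5] found that probability in closed form for three nodes and exponential delays. Age has also been analyzed for leader-based storage, again with instantaneous reads [6]. The closest work with read delay is the pull model of Li et al. [7], where it is optimal to wait for $\Theta(\sqrt n)$ responses. There, the servers are sampled simultaneously and updated by independent Poisson processes, so there is no write quorum to choose.

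### B. Order Statistics

Let $X_{k:n}$ be the $k$-th smallest of $X_1,\dots,X_n$, with $X_{0:n}=0$, and define $S_{k:n}$ likewise. We use two standard facts [8]. The $(m+1)$-th spacing of $n$ exponentials of rate $\lambda$ is exponential with rate $\lambda(n-m)$, and the spacings are independent. For uniform variables,

$$\mathrm E[U_{k:n}^{\,t}]=\frac{\Gamma(k+t)\,\Gamma(n+1)}{\Gamma(k)\,\Gamma(n+1+t)}.$$

**Lemma 1.** *Suppose $X\ge c$, $\mathrm E[X^4]<\infty$, and $F_X(c+x)\sim(\lambda x)^a$ as $x\downarrow0$, where $\lambda,a>0$. If $k/n\to0$, then $\mathrm E[(X_{k:n}-c)^s]=O((k/n)^{s/a})$ for $s=1,2$. If also $k\to\infty$, then $\mathrm E[X_{k:n}]-c\sim(k/n)^{1/a}/\lambda$.*

*Proof.* Write $X_{k:n}=F_X^{-1}(U_{k:n})$ and note that $F_X^{-1}(u)-c\sim u^{1/a}/\lambda$ as $u\downarrow0$. For fixed $u_0>0$, the event $U_{k:n}>u_0$ has probability exponentially small in $n$. Since $\mathrm E[X_{k:n}^4]\le n\mathrm E[X^4]$, its contribution is negligible by Cauchy–Schwarz. Finally, $\mathrm E[U_{k:n}^{\,t}]=\Theta((k/n)^t)$, and it is asymptotic to $(k/n)^t$ when $k\to\infty$. Taking $u_0$ arbitrarily small gives both claims. ∎

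## III. Age Analysis

### A. Exact Age

Consider writes that begin at time $T_0=0$, so that write $j$ starts at $T_{j-1}$ and commits at $T_j=T_{j-1}+Y_j$. Let $M_i$ be the first time node $i$ receives one of these updates, and define

$$M=\min_{i\in\mathcal R}\,(L_i+M_i).$$

Let $Y_e$ be independent of $M$, with density $\Pr\{Y>y\}/\mathrm E[Y]$.

**Lemma 2.** *The age $\Delta$ has the same distribution as $Y_e+M$. In particular,*

$$\bar\Delta_{(w,r)}=\frac{\mathrm E[Y^2]}{2\mathrm E[Y]}+\mathrm E[M].\tag{1}$$

*Proof.* Fix $x\ge0$ and condition on the read quorum and read delays. By stationarity, we may let the read complete at time $x$. Then $\Delta\le x$ if and only if some $i\in\mathcal R$ has received an update with a nonnegative timestamp by time $x-L_i$. The first such update is generated at the residual time of a stationary renewal process, which is distributed as $Y_e$. The delays of that write and all later writes are independent of this time. Hence $\Pr\{\Delta\le x\}=\Pr\{Y_e+M\le x\}$. ∎

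The proof uses only that the writes are i.i.d. and independent of $\mathcal R$ and the lags. A formula of type (1) is known for the G/G/∞ queue [9]. Here the remaining task is to evaluate $M$, in which the same delays determine both the deliveries and the write intervals.

Let $N_j$ be the number of nodes that receive write $j$, and let $X^{(j)}_{m:n}$ be its ordered delays. Put $k(u)=|\{i\in\mathcal R:L_i\le u\}|$.

For exponential request delays of rate $\mu$, we also need two matrices indexed by $0,\dots,r$. Set $\nu_0=1$, $\nu_r=0$, and $\nu_k=\mu(n-r+k)$ for $0<k<r$. Let $\mathbf K=\mathrm{diag}(0,1,\dots,r)$. Let $\mathbf G$ have entries $G_{k,k}=-\nu_k$ and $G_{k,k-1}=\nu_{k-1}$ for $1\le k\le r$, and zeros elsewhere.

**Theorem 1.** *In the model of Section II-A, with or without cancellation, $\Delta$ is distributed as $Y_e+M$, where*

$$\Pr\{M>x\}=\mathrm E\Bigg[\prod_{j\ge1}\prod_{m=1}^{N_j}\Bigg(1-\frac{k\big(x-T_{j-1}-X^{(j)}_{m:n}\big)}{n-m+1}\Bigg)\Bigg].\tag{2}$$

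*With cancellation, the average age is as follows.*

1) *If $Q$ is constant and $Z=\min(X_1,\dots,X_r)$, then*

$$\bar\Delta_{(w,r)}=\frac{\mathrm E[Y^2]}{2\mathrm E[Y]}+\frac{\mathrm E[\min(Z,Y)]}{\Pr\{Z\le Y\}}+\mathrm E[S_{r:n}].\tag{3}$$

2) *If $Q$ is exponential with rate $\mu$, $S=d$ is constant and $A=0$, then*

$$\bar\Delta_{(w,r)}=\frac{\mathrm E[Y^2]}{2\mathrm E[Y]}+d+\sum_{k=1}^r v_k,\tag{4}$$

*where $v$ is the unique solution of the triangular system $v=\boldsymbol\Phi v$ with $v_0=1$. Here, with factors ordered from left to right,*

$$\boldsymbol\Phi=\mathrm E\Bigg[\prod_{m=0}^{w-1}e^{(X_{m+1:n}-X_{m:n})\mathbf G}\Big(\mathbf I-\frac{\mathbf K}{n-m}\Big)\Bigg].$$

*Proof.* Condition on $\mathcal R$, on the lags, and on the list of pairs $(X,A)$ of each write, sorted by $X$ and stripped of node labels. This fixes every $T_j$ and $N_j$. The orders in which the writes reach the nodes remain independent uniform permutations.

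For a delivery at time $t$, call $\{i\in\mathcal R:L_i\le x-t\}$ its *target set*. It has $k(x-t)$ elements, and $M>x$ if and only if every delivery misses its target set.

The target sets shrink as $t$ increases. Therefore, if the first $m-1$ deliveries of a write miss their targets, the whole target set of the $m$-th lies among the $n-m+1$ nodes not yet reached. That delivery misses with conditional probability $1-k(x-t)/(n-m+1)$. Multiplying these probabilities gives (2). Once a factor vanishes, the later factors are immaterial.

In case 1, all lags equal $S_{r:n}$. Let $Z_j$ be the least delay of write $j$ within $\mathcal R$. Then $M-S_{r:n}$ is the sum of $\min(Z_j,Y_j)$ up to and including the first $j$ with $Z_j\le Y_j$. Wald's identity and (1) give (3).

In case 2, the constant $d$ only shifts $M$, so take $d=0$. The sorted lags $0=L_{(1)}<\dots<L_{(r)}$ have independent exponential gaps $\xi_k=L_{(k+1)}-L_{(k)}$ with rates $\nu_k$. Put $\xi_r=\infty$.

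The product in (2) depends on the read only through the path $J(t)=k(x-t)$, $t\ge0$. If $x=L_{(k)}+u$ with $0\le u<\xi_k$, this path spends time $u$ in state $k$. It then spends times $\xi_{k-1},\dots,\xi_1$ in states $k-1,\dots,1$ and ends in state $0$. Let $f_k(u)$ be the expected product for such a path. Since $\Pr\{\xi_k>u\}=e^{-\nu_ku}$, integrating (2) gives

$$\mathrm E[M]=\sum_{k=1}^r v_k,\qquad v_k=\int_0^\infty e^{-\nu_ku}f_k(u)\,du .$$

These numbers are finite, because one lag is zero and $\mathrm E[M_i]\le(n/w)\mathrm E[Y]$ by Wald's identity.

Give a path the weight $\exp\big(\int G_{J(t),J(t)}\,dt\big)$, multiplied by $G_{l,l-1}$ for each jump out of a state $l$. Then $v_k$ is the integral, over the holding times of paths from $k$ to $0$, of the weight times the expected product. The same description gives $v_0=1$. Weights multiply when paths are concatenated. Moreover, the segments of duration $t$ from $k$ to $l$ have total weight $(e^{t\mathbf G})_{k,l}$, since both quantities solve the same backward equation.

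Now cut the path at the $w$ deliveries of the first write. Each segment contributes a matrix exponential, and delivery $m+1$ contributes $\mathbf I-\mathbf K/(n-m)$. The remainder of the path sees independent writes and contributes $v$. Thus $v=\boldsymbol\Phi v$. The matrix $\boldsymbol\Phi$ is lower triangular, and for $k\ge1$,

$$\Phi_{k,k}=\mathrm E[e^{-\nu_kY}]\binom{n-k}{w}\Big/\binom nw<1 .$$

Hence $v_0=1$ determines $v$. ∎

The middle term of (3) has the form known for a preemptive single server [10], and the last term appears in [7]. When $A=0$, the probability that $Z>Y$ is $q=\binom{n-w}{r}/\binom nr$, and conditioning on the rank of $Z$ gives

$$\mathrm E[\min(Z,Y)]=\sum_{i=1}^w\mathrm E[X_{i:n}]\frac{\binom{n-i}{r-1}}{\binom nr}+q\,\mathrm E[X_{w:n}].$$

Substituting this into (3) with $S=0$ recovers both cases of [4, Theorem 1].

**Corollary 1.** *Assume cancellation, $A=0$, and shifted exponential $(\lambda,c)$ write delays. In case 1 of Theorem 1,*

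$$\bar\Delta_{(w,r)}=\frac{\mathrm E[X_{w:n}^2]}{2\mathrm E[X_{w:n}]}+\frac{c}{1-q}+\frac1{\lambda r}+\mathrm E[S_{r:n}].$$

*In case 2, with $\lambda_m=\lambda(n-m)$,*

$$\boldsymbol\Phi=e^{c\mathbf G}\prod_{m=0}^{w-1}(\lambda_m\mathbf I-\mathbf G)^{-1}(\lambda_m\mathbf I-\lambda\mathbf K).$$

**Corollary 2.** *In the model of Section II-A without cancellation, $\Delta$ is stochastically nondecreasing in $w$. Hence $w=1$ is optimal for every $n$ and $r$.*

Thus a larger write quorum can lower the age only when writes are canceled. All corollaries are proved in the appendix.

### B. Minimum Age

Throughout this subsection, writes are canceled and $A=Q=0$. The distributions of $X$ and $S$ do not depend on $n$ and have finite fourth moments. They are continuous, and their supports are intervals with left endpoints $c>0$ and $d\ge0$. We assume that, for some $\lambda,\mu,a,b>0$,

$$F_X(c+x)\sim(\lambda x)^a,\qquad F_S(d+x)\sim(\mu x)^b\qquad(x\downarrow0).\tag{5}$$

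We compare the $(w,r)$ systems with two other classes.

A *strict quorum system* consists of two families of node sets, such that every set in the first meets every set in the second. A write commits, and the next begins, as soon as the acknowledging nodes contain a set of the first family. A read completes as soon as the responders contain a set of the second. This class includes all pairs with $w+r>n$.

In an *admissible protocol*, the source may start writes at any times chosen causally from the acknowledgements and private randomness, finitely many in each bounded interval. Each write is stamped with its start time, goes to all nodes, and cancels its predecessor. The client may use a clock synchronized with the source and may stop by any rule. It returns a version carried by a response to the current read. Reads affect neither the nodes nor the source.

An admissible protocol starts at time $0$, with all nodes holding a version stamped $-c$. Its average age is

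$$\bar\Delta=\liminf_{H\to\infty}\frac1H\int_0^H\mathrm E[\Delta(s)]\,ds,$$

where $\Delta(s)$ is the age at completion of a read issued at time $s$.

Define $\Delta_\infty=3c/2+d$ and

$$\Psi(z)=\min_{\substack{x,y>0\\(\lambda x)^a(\mu y)^b=z}}\Big(\frac x2+y\Big)=(a+b)\left[\frac{z}{(2\lambda a)^a(\mu b)^b}\right]^{1/(a+b)}.\tag{6}$$

The second expression follows from the weighted AM–GM inequality. The unique minimizer is $x(z)=2a\Psi(z)/(a+b)$, $y(z)=b\Psi(z)/(a+b)$.

**Theorem 2.** *Under the assumptions of this subsection, the following hold, with all limits taken as $n\to\infty$.*

1) *For every $n$, every strict quorum system has average age at least $\Delta_\infty+\kappa$, where*

$$\kappa=\inf_{0<\alpha<1}\Big[\tfrac12\big(F_X^{-1}(\alpha)-c\big)+F_S^{-1}(1-\alpha)-d\Big]>0 .$$

*Moreover, $\min_{w+r>n}\bar\Delta_{(w,r)}\to\Delta_\infty+\kappa$.*

2) *With $z_n=\ln n/((a+b)n)$,*

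$$\min_{w,r}\bar\Delta_{(w,r)}-\Delta_\infty\sim\Psi(z_n).$$

*All minimizers satisfy $w^*\sim n(\lambda x(z_n))^a$ and $r^*\sim n(\mu y(z_n))^b$.*

3) *With $\gamma=\Gamma(1+1/b)$, the infimum over admissible protocols satisfies*

$$\inf\bar\Delta-\Delta_\infty\sim\Psi(\gamma^b/n).$$

*A consistent protocol attains this asymptotic value.*

*Proof of 1).* For every $\alpha$, either $\alpha$ or $1-\alpha$ is at least $1/2$. Since the medians of $X$ and $S$ exceed $c$ and $d$, we have $\kappa>0$.

Lemma 2 applies to any strict quorum system, and $M\ge c+D$. Therefore

$$\bar\Delta\ge c+\tfrac12\mathrm E[Y]+\mathrm E[D].$$

The right side depends only on the marginal laws of $Y$ and $D$. We may thus evaluate it under the coupling $X_i=F_X^{-1}(U_i)$, $S_i=F_S^{-1}(1-U_i)$, with i.i.d. uniform $U_i$. The set that commits the write and the set that completes the read share a node $i$. Hence

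$$Y/2+D\ge X_i/2+S_i\ge c/2+d+\kappa,$$

which proves the lower bound.

For the limit, take $w=\lceil\alpha n\rceil$ and $r=n-w+1$. Then $Y\to F_X^{-1}(\alpha)$ and $S_{r:n}\to F_S^{-1}(1-\alpha)$ in probability. Their first two moments converge as well, because $\mathrm E[X_{w:n}^4]\le n\mathrm E[X^4]/(n-w+1)$ is bounded, and likewise for $S_{r:n}$. Also $Z\le Y$ and $\mathrm E[Z]\to c$. Substitute into (3) and optimize over $\alpha$. ∎

*Proof of 2).* Write $\mathcal E=\bar\Delta_{(w,r)}-\Delta_\infty$, $\eta=\Psi(z_n)$, and $B=\frac12(\mathrm E[Y]-c)+\mathrm E[S_{r:n}]-d$. Since $c\le\min(Z,Y)\le Z$, formula (3) gives

$$B+cq\;\le\;\mathcal E\;\le\;B+\frac{\mathrm E[(Y-c)^2]}{2c}+\frac{\mathrm E[Z]-c+cq}{1-q}.\tag{7}$$

For $w+r\le n$ we have $q=\prod_{m=0}^{r-1}\big(1-\frac{w}{n-m}\big)$, and so

$$\Big(1-\frac w{n-r}\Big)^r\le q\le e^{-wr/n}.\tag{8}$$

Choose $w=\lceil n(\lambda x(z_n))^a\rceil$ and $r=\lceil n(\mu y(z_n))^b\rceil$. Both tend to infinity and are $o(n)$, and $wr\ge n\ln n/(a+b)$. By (8), $q\le n^{-1/(a+b)}=o(\eta)$. Lemma 1 gives $B\sim\eta$ and $\mathrm E[(Y-c)^2]=O(\eta^2)$, as well as

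$$\mathrm E[Z]-c=O(r^{-1/a})=O\big((w/(n\ln n))^{1/a}\big)=o(\eta).$$

Thus $\mathcal E\le(1+o(1))\eta$ for this pair.

Now let $(w,r)$ be a minimizer. By (7), $B\to0$ and $q=O(\eta)$. If $w/n\ge\alpha>0$ along a subsequence, then $Y\ge F_X^{-1}(\alpha/2)>c$ with probability tending to one, which contradicts $B\to0$. So $w=o(n)$, and similarly $r=o(n)$. The lower bound in (8) now yields

$$wr\ge(1-o(1))\,n\ln(1/\eta)=(1-o(1))\,n^2z_n .$$

In particular, $w,r\to\infty$.

Put $x=(w/n)^{1/a}/\lambda$ and $y=(r/n)^{1/b}/\mu$, so that $(\lambda x)^a(\mu y)^b\ge(1-o(1))z_n$. Lemma 1 and (6) give

$$\mathcal E\ge B\sim x/2+y\ge(1-o(1))\eta .$$

Finally, $(x,y)/\eta$ is bounded, and each of its limit points minimizes the rescaled problem (6). Uniqueness of that minimizer gives the asymptotics of $w^*$ and $r^*$. ∎

*Proof of 3).* Put $\tau=x(\gamma^b/n)$, $\sigma=y(\gamma^b/n)$, and $\psi=\tau/2+\sigma=\Psi(\gamma^b/n)$. All three are $\Theta(n^{-1/(a+b)})$.

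**Lower bound.** A write canceled before it is $c$ time units old reaches no node. Let $u_1<u_2<\cdots$ be the start times of the other writes, and put $u_0=-c$. Then $u_{j+1}-u_j\ge c$.

No acknowledgement arrives in the first $c$ time units of a write. Whether a write joins this list is therefore decided independently of its own delays, so the listed writes have i.i.d. delay vectors with the original law. If the list is finite, we extend it with $u_j=\infty$ and independent dummy vectors. Let $C_j(x)$ count the delays of listed write $j$ that are at most $c+x$.

Call $[u_j+c,\,u_{j+1}+c)$ *window* $j$, and let $g$ be its length. For $j\ge1$, at most $C_j(g-c)$ nodes hold timestamp $u_j$ during this window, and all others hold timestamps at most $u_j-c$. A client must either wait for one of the former nodes or accept an older version. Conditional on the writes, a read issued at a time $s$ in the window thus has expected age at least

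$$s-u_j+d+h\big(C_j(g-c)\big),\qquad h(k)=\int_0^c\big(1-F_S(d+y)\big)^k\,dy.\tag{9}$$

The function $h$ is nonincreasing. By (5), the substitution $y=vk^{-1/b}$, and Fatou's lemma,

$$\liminf_{k\to\infty}k^{1/b}h(k)\ge\int_0^\infty e^{-(\mu v)^b}dv=\gamma/\mu.\tag{10}$$

Fix $0<\delta<1/2$. Call write $j\ge1$ *typical* if

$$C_j(x)\le n\lambda^a(x+\delta\psi)^a\quad\text{for all }0\le x\le2\psi .$$

By monotonicity, it suffices that $C_j(x)\le n\lambda^a(x+\delta\psi/2)^a$ at the multiples of $\delta\psi/2$ in $(0,3\psi]$. These are at most $6/\delta$ binomial variables. Each has mean $\Theta(n^{b/(a+b)})$, and each threshold exceeds the mean by a factor bounded away from one. By the Chernoff bound, a write is atypical with probability $\rho_n=o(\psi)$.

Let $\theta=(1-2\delta)\psi$. Subtract $\Delta_\infty+\theta$ from (9) and integrate over a complete window. With $x=g-c$, the result is

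$$g\,\big[x/2+h(C_j(x))-\theta\big].\tag{11}$$

We claim that (11) is nonnegative for a typical write when $n$ is large. This is immediate if $x>2\psi$. Otherwise, set $\tilde x=x+\delta\psi$ and define $\tilde y$ by $(\lambda\tilde x)^a(\mu\tilde y)^b=\gamma^b/n$. Since $n(\lambda\tilde x)^a\to\infty$ uniformly in $x$, (10) gives

$$h(C_j(x))\ge h\big(n(\lambda\tilde x)^a\big)\ge(1-\delta)\tilde y .$$

Then (6) shows that

$$x/2+h(C_j(x))\ge(1-\delta)(\tilde x/2+\tilde y)-\delta\psi/2\ge\theta,$$

as claimed.

In every window, including window $0$, the age is at least $s-u_j+d$. Any initial portion of length $g'$ therefore contributes at least $g'(g'/2-c/2-\theta)$, which is at least $-c^2$ for large $n$. The interval $[0,H]$ meets only windows with $j\le H/c$. Apply this last bound to window $0$, to the final window, and to the atypical windows. We obtain

$$\int_0^H\mathrm E[\Delta(s)]\,ds\ge H(\Delta_\infty+\theta)-c^2(2+\rho_nH/c).$$

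Hence $\bar\Delta\ge\Delta_\infty+(1-2\delta)\psi-c\rho_n$, uniformly over admissible protocols. As $\delta$ is arbitrary, the lower bound follows.

**A consistent protocol.** We use the idea of a lease, due to Gray and Cheriton [11]: the source promises not to replace a version too soon. Put $\ell=c+\tau$ and $\epsilon=\sqrt\tau$. The first write starts at time $\tau$. Each write commits, and the next starts, after time $Y=\max(\ell,X_{1:n})$.

For a read issued at time $s$, call a version with timestamp $u$ *new* if $s-u<2c$, and *valid* if $s-u<2\ell$. The client returns its freshest response as soon as one of the following holds:

- it has a new response;
- time $d+\epsilon$ has elapsed and it has a valid response;
- all $n$ responses have arrived.

The successor of a version stamped $u$ cannot commit before $u+2\ell$. A valid version, and in particular a new one, is therefore at least as recent as the last write committed by time $s$. Under the third rule, the client hears from every node, and every committed write has reached at least one node. So the protocol is consistent on every sample path.

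**Upper bound.** Let write $j\ge2$ start at time $u_j$ and have delays $X_{ij}$. Consider the reads issued at times $u_j+t$ with $c\le t<Y_j+c$. We bound the expected area under the age over this window. Since only expectations matter, we may use one response vector $(S_i)$ for all these reads.

Let $V_j=\min\{S_i-d:X_{ij}\le\ell\}$, with $\min\emptyset=\infty$. By (5) and the identity $n(\lambda\tau)^a(\mu\sigma)^b=\gamma^b$, uniformly for $0\le y\le\epsilon$,

$$\Pr\{V_j>y\}=\big(1-F_X(\ell)F_S(d+y)\big)^n\le e^{-(1-o(1))(\gamma y/\sigma)^b}.$$

Integrating gives $\mathrm E[V_j\mathbf 1\{V_j\le\epsilon\}]\le(1+o(1))\sigma$. Also, the event $\mathcal G=\{V_{j-1}\le\epsilon,\ V_j\le\epsilon\}$ fails with probability smaller than any negative power of $n$.

On $\mathcal G$ we have $Y_{j-1}=Y_j=\ell$. Take $n$ so large that $\tau<c$. There are three ranges of $t$.

- For $\ell\le t<2c$, version $j$ is new and no older version is valid. The age is at most $t+d+V_j$.
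- For $2c\le t<\ell+c$, version $j$ is the only valid version. The age is at most $t+d+\epsilon$.
- For $c\le t<\ell$, version $j$ is new, and version $j-1$ is valid but not new. The client stops within time $d+\epsilon$ with one of the two. It returns version $j$ whenever some node has $X_{ij}\le t$ and $S_i\le d+\epsilon$. The age is thus at most $t+d+\epsilon$, plus $\ell$ if there is no such node.

In the last range, the probability that there is no such node has integral

$$\int_c^\ell\big(1-F_X(t)F_S(d+\epsilon)\big)^n dt\le\int_0^\infty e^{-\frac12n(\lambda x)^a(\mu\epsilon)^b}dx=O\big(\tau(\tau/\epsilon)^{b/a}\big)=o(\tau).$$

The second and third ranges each have length $\tau$. So the expected area on $\mathcal G$ is at most

$$\ell\big(c+\ell/2+d+\sigma\big)+2\tau\epsilon+o(\tau)=\ell(\Delta_\infty+\psi)+o(\psi).$$

Off $\mathcal G$, consistency bounds the area by $Y_j(c+Y_j+Y_{j-1}+S_{n:n})$. This has second moment $O(n)$, because $Y_j\le\ell+X_{1j}$ and $\mathrm E[S_{n:n}^4]\le n\mathrm E[S^4]$. By Cauchy–Schwarz, its contribution is $o(\psi)$.

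Every window has length at least $\ell$. Apart from an initial segment of finite expected area, $[0,H]$ is therefore covered by the first $\lceil H/\ell\rceil$ of these windows. Dividing by $H$ gives $\bar\Delta\le\Delta_\infty+(1+o(1))\psi$. ∎

**Corollary 3.** *In the setting of Theorem 2, let $X$ and $S$ be shifted exponential $(\lambda,c)$ and $(\mu,d)$. The minimum excess age $\bar\Delta-(3c/2+d)$ is asymptotic to the following values.*

| Class | Minimum excess age |
|---|---|
| Strict quorum systems | $\frac1{2\lambda}\ln\big(1+\frac{2\lambda}{\mu}\big)+\frac1\mu\ln\big(1+\frac{\mu}{2\lambda}\big)$ |
| All pairs $(w,r)$ | $\sqrt{\ln n/(\lambda\mu n)}$ |
| Admissible protocols, whether or not consistency is required | $\sqrt{2/(\lambda\mu n)}$ |

*The optimal pair satisfies $w^*\sim\sqrt{(\lambda/\mu)\,n\ln n}$ and $r^*\sim\frac12\sqrt{(\mu/\lambda)\,n\ln n}$.*

## IV. Evaluation

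By (3), response delay alone does not change the best $w$ for a given $r$. Random request delay can change it, as anticipated in [4]. The table below evaluates Corollary 1 for $n=3$, $r=2$, $c=1$, $\lambda=2$ and $A=S=0$.

| Request delay | $w=1$ | $w=2$ | $w=3$ |
|---|---|---|---|
| None | 2.345 | **1.990** | 2.297 |
| Exponential, rate 1 | 2.586 | **2.177** | 2.422 |
| Exponential, rate 0.1 | 3.446 | 2.576 | **2.524** |

With slow requests, the first sample is old by the time the second is taken, and the client effectively reads a single node. It then pays to write to all three nodes, even though $w=2$ already gives a strict quorum.

Next consider the setting of Corollary 3 with $n=100$, $\lambda=\mu=c=1$ and $d=0$. Every strict quorum system has average age above $2.45$, whereas $(w,r)=(20,15)$ gives $1.87$. The leading-order expression for the best pair gives $1.71$. The terms it omits are smaller only by logarithmic factors, so Corollary 1 should be used to select quorums at this size.

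## V. Conclusion

We have determined the age distribution of a Dynamo-style system with i.i.d. nodes and random write, acknowledgement, request and response delays. Under the assumptions of Section III-B, we have also found the minimum average age for large $n$, including the leading constant of the excess. Enforcing consistency by quorum intersection costs a constant amount of age. The best partial quorums remove this cost, but their excess remains larger than the optimum by a factor of order $(\ln n)^{1/(a+b)}$. A lease-based protocol is both consistent and asymptotically optimal.

That protocol needs synchronized clocks, and its guarantee is the one defined in Section I, which is weaker than linearizability. The lower bound does not cover read repair or sources that send different updates to different nodes at once. The minimum age with random request and acknowledgement delays remains open.

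## Appendix

**Proof of Corollary 1.** Let $q_m$ be the probability that the first $m$ deliveries of a write miss a fixed set of $r$ nodes. Then $q_0=1$, $q_w=q$, and $q_m-q_{m+1}=q_m\,r/(n-m)$. The delivery order is independent of the spacings, so

$$\mathrm E[\min(Z,Y)]=c+\sum_{m=0}^{w-1}\frac{q_m}{\lambda(n-m)}=c+\frac{1-q}{\lambda r}.$$

Substitution into (3) gives the first formula. For the second, the initial shift contributes $e^{c\mathbf G}$. The remaining spacings are independent, and an exponential spacing $\xi$ of rate $\lambda_m$ satisfies $\mathrm E[e^{\xi\mathbf G}]=\lambda_m(\lambda_m\mathbf I-\mathbf G)^{-1}$. ∎

**Proof of Corollary 2.** Without cancellation, $M_i=\min_j(T_{j-1}+X_{ij})$. For fixed delays, each $T_j$ is nondecreasing in $w$, and hence so is $M$.

Let $F$ be the CDF of $X+A$, and write $Y^{(w)}$ for the write interval with quorum size $w$. Where $F(y)<1$, put $t=F(y)/(1-F(y))$. Then

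$$\frac{\Pr\{Y^{(w+1)}>y\}}{\Pr\{Y^{(w)}>y\}}=1+\frac{\binom nw t^w}{\sum_{i<w}\binom ni t^i},$$

which is nondecreasing in $y$. Where $F(y)=1$, both probabilities vanish. The densities of $Y_e$ for $w+1$ and $w$ thus have a nondecreasing likelihood ratio, so $Y_e$ is stochastically nondecreasing in $w$. Since $Y_e$ and $M$ are independent, the claim follows from Lemma 2. ∎

**Proof of Corollary 3.** Here $a=b=\gamma=1$, so $\Psi(z)=\sqrt{2z/(\lambda\mu)}$, $x(z)=\Psi(z)$ and $y(z)=\Psi(z)/2$. Parts 2 and 3 of Theorem 2 give the last two rows and the quorum sizes. For the first row, $\kappa$ is the minimum of $-\frac1{2\lambda}\ln(1-\alpha)-\frac1\mu\ln\alpha$, which is attained at $\alpha=2\lambda/(2\lambda+\mu)$. ∎
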